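\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\cA{\mathcal{A}}
\def\RR{\mathbb{R}}

\begin{document}

\title{Maximum likelihood for 4-state triplets under Jukes--Cantor and a molecular clock: a proof by concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the likelihood of a rooted tree with three leaves under the Jukes--Cantor model and a molecular clock. Alonso and \'Alvarez \cite{AA} showed that, for data in a certain polyhedron, it has a unique maximum, which is nondegenerate and varies analytically with the data. Their proof relies on the Poincar\'e--Hopf theorem, computer elimination and numerical plots. We give a short proof by hand: on one part of the domain the log-likelihood has an explicit direction of increase, and on the rest it is strictly concave in suitable coordinates. The proof covers their whole admissible region, without the extra inequality they impose. Analyticity holds everywhere except at the vertex corresponding to three identical sequences, where we show that it fails.
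\end{abstract}

\section{Rooted triplets under Jukes--Cantor and a molecular clock, in the setting of Chor--Hendy--Snir}

Given an alignment of DNA sequences and a phylogenetic tree, the method of maximum likelihood (ML) selects the branch lengths that make the alignment most probable. The sites are taken to be independent and identically distributed. Under the Jukes--Cantor model the four nucleotides are equally frequent, and along an edge of length $q$ a nucleotide turns into each of the other three with probability $(1-e^{-4q})/4$.

We work with the rooted triplet $((1,2),3)$. Let $q_i$ be the length of the path from leaf $i$ to the common parent of leaves $1$ and $2$, and let $x_i=e^{-4q_i}$. The molecular clock imposes $q_1=q_2\le q_3$. Writing $x=x_1=x_2$ and $y=x_3$, the variables range over the triangle
\[
\cA=\{(x,y):0\le y\le x\le 1\}.
\]

The sites fall into four classes:
\begin{itemize}
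\item class $0$: the three leaves agree;
\item class $3$: leaves $1$ and $2$ agree, and leaf $3$ differs;
\item class $12$: leaves $1$ and $2$ differ, and leaf $3$ agrees with one of them;
\item class $4$: the three leaves are all different.
\end{itemize}
By \cite[Section 3]{CHS}, each single assignment of nucleotides to the leaves that belongs to class $i$ has probability $A_i/64$, where
\begin{equation}\label{A}
\begin{aligned}
A_0&=1+3x^2+6xy(1+x), &\qquad A_{12}&=(1-x)(1+x+2xy),\\
A_3&=1+3x^2-2xy(1+x), & A_4&=(1-x)(1+x-2xy).
\end{aligned}
\end{equation}
Let $f=(f_0,f_3,f_{12},f_4)$ be the observed frequencies of the classes, which we call the \emph{parameters}. Up to a constant factor, the likelihood and its logarithm are
\[
L_f=A_0^{f_0}A_3^{f_3}A_{12}^{f_{12}}A_4^{f_4},\qquad h_f=\ln L_f ,
\]
with the convention $0^0=1$. Our $h_f$ is the function so named in \cite{AA}.

Chor, Hendy and Snir \cite{CHS} reduced the likelihood equations to a polynomial of degree $11$ and asked whether the ML point is unique. When only one branch length varies, the Jukes--Cantor log-likelihood is a sum of logarithms of affine functions of $e^{-4q}$, and uniqueness is known; see Fukami and Tateno \cite{FT} and Dinh and Matsen \cite{DM}. When several lengths vary, a phylogenetic likelihood can have more than one maximum \cite{Steel}.

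The closest work to ours is that of Alonso and \'Alvarez \cite{AA}, who answered the question of \cite{CHS} on a polyhedral set of parameters. We give a new proof of their main theorem. We borrow from them the admissible region below and the idea of inspecting the sides of $\cA$. The coordinates $x_1x_2$ and $x_2x_3$ that we shall use are entries of the path-set spectrum of \cite{CHS}.

\medskip
\noindent{\bf Remark.} As in \cite{AA}, we call $f$ \emph{admissible} if
\begin{equation}\label{adm}
f_0\ge f_3\ge f_{12}\ge f_4\ge 0,\qquad f_0+3f_3+6f_{12}+6f_4=1 .
\end{equation}
The normalization is immaterial, since rescaling $f$ does not move the maximum. The \emph{restricted} admissible region of \cite{AA} is cut out by the further inequality $f_3\ge f_{12}+\frac23f_4$, which we do not assume. Throughout we write
\[
n=f_0+f_3,\qquad m=f_{12}+f_4 .
\]
For admissible $f$ we have $f_0>0$ and $n\ge m$.

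\section{The ML point is unique and varies analytically with the parameters}

The question is the following: \emph{does $L_f$ attain its maximum on $\cA$ at a single point for every admissible $f$, and is that point an analytic function of $f$?}

In \cite{AA} the Hessian is evaluated at the critical points by elimination, so that a criterion of Christensen \cite{Chr} can be applied. We argue instead that nothing with $x\le\frac12$ can be a critical point, and that for $x\ge\frac12$ a change of variables makes $h_f$ strictly concave.

We record two facts about \eqref{A}. First, on $\cA$ we have $A_{12}\ge A_4\ge(1-x)^2$, $A_3-A_{12}=4x(x-y)\ge0$ and $A_0\ge A_3$. Hence all the $A_i$ are positive for $x<1$, and $h_f$ is analytic there. Second, on $\cA$,
\begin{equation}\label{mono}
\partial_xA_0=6x+6y+12xy\ge 6x,\qquad \partial_xA_3=6x-2y-4xy\ge0 .
\end{equation}
We put $\cA^*=\{(x,y)\in\cA:0<x<1\}$. This set contains the domain $\cA'$ of \cite{AA}, which is obtained by cutting $\cA$ at $x=1-\epsilon$ and rounding the corners.

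\subsection{Where the maximum cannot lie}

\begin{lemma}\label{increase}
Let $f$ be admissible with $m>0$. If a point of $\cA^*$ satisfies $y=0$, or $y=x$, or $x\le\frac12$, then it is neither a critical point of $h_f$ nor a maximum of $h_f$ on $\cA$. The origin is not a maximum either.
\end{lemma}

\begin{proof}
In each case we find a way to move within $\cA$ along which $h_f$ has positive derivative.

\smallskip
(a) On the base $y=0$,
\[
\partial_yh_f=\frac{2x(1+x)}{1+3x^2}\,(3f_0-f_3)+\frac{2x}{1+x}\,(f_{12}-f_4)>0 .
\]

(b) On the hypotenuse $y=x$ we use the inward direction $D=\partial_x-2\partial_y$. There $D(x^2)=2x$, $D(xy)=-x$ and $D(x^2y)=0$. Therefore $DA_0=DA_4=0$, $DA_3=8x$ and $DA_{12}=-4x$. Moreover $A_3=A_{12}$, and $m>0$ implies $f_3\ge f_{12}>0$. So
\[
Dh_f=\frac{4x\,(2f_3-f_{12})}{A_3}>0 .
\]

(c) For $0<x\le\frac12$ we move to the right along the curve $xy=t(1+x)$ through the given point, with $t\ge0$ constant. As $x$ increases, $y$ does not increase, so we stay in $\cA$. Parametrize the curve by $u=x^2$. On it,
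\[
\begin{aligned}
A_0&=1+3u+6t(1+x)^2, &\qquad A_{12}&=(1+2t)(1-u),\\
A_3&=1+3u-2t(1+x)^2, & A_4&=(1-2t)(1-u).
\end{aligned}
\]
Since $\frac{d}{du}\,t(1+x)^2=t(1+x)/x=y$, we get
\[
\frac{dh_f}{du}=f_0\,\frac{3+6y}{A_0}+f_3\,\frac{3-2y}{A_3}-\frac{m}{1-u}.
\]
By \eqref{mono}, $A_0$ and $A_3$ are at most their values at $(\frac12,y)$:
\[
A_0\le\tfrac74+\tfrac92y<\tfrac34(3+6y),\qquad A_3\le\tfrac74-\tfrac32y<\tfrac34(3-2y).
\]
Also $1-u\ge\frac34$. Hence $dh_f/du>\frac43(n-m)\ge0$.

The curve with $t=0$ is the base, so $h_f$ increases strictly along the base from the origin. This excludes the origin.
\end{proof}

\subsection{The sign of the Hessian on the remaining region}

We call a map on the admissible region \emph{analytic at $f$} if near $f$ it agrees with a real analytic map defined on an open subset of $\RR^4$.

\begin{theorem}\label{main}
For every admissible $f$, the likelihood $L_f$ attains its maximum on $\cA$ at a single point $p(f)$. Moreover:
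\begin{itemize}
\item[\rm(i)] If $m>0$, then $p(f)$ is interior to $\cA$ and is the only critical point of $h_f$ in $\cA^*$. The Hessian of $h_f$ at $p(f)$ is negative definite; in particular its determinant is positive.
\item[\rm(ii)] If $m=0$, then $h_f$ has no critical point in $\cA^*$, and
\[
p(f)=\Big(1,\ \frac{3f_0-f_3}{3f_0+3f_3}\Big).
\]
\item[\rm(iii)] The map $p$ is analytic at every admissible $f\ne(1,0,0,0)$.
\end{itemize}
\end{theorem}

This gives \cite[Theorem 2.4]{AA}, on a larger region. The statement there does not exclude the vertex $(1,0,0,0)$ from the claim of analyticity, but it must be excluded: the Appendix shows that $p$ is not differentiable at that vertex, even on the restricted region.

\begin{proof}
{\sc First step: concavity.} Assume $m>0$. The map $(u,v)=(x^2,xy)$ is an analytic change of coordinates for $x>0$. It takes $\cA^*\cap\{x\ge\frac12\}$ onto the convex set
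\[
T=\{(u,v):\tfrac14\le u<1,\ 0\le v\le u\}.
\]
We claim that the Hessian of $h_f$ with respect to $(u,v)$ is negative definite on $T$. Put
\[
S=1+\sqrt u,\qquad P=\frac{1+3u}{S}=3S-6+\frac4S .
\]
Then \eqref{A} reads $A_0=S(P+6v)$, $A_3=S(P-2v)$, $A_{12}=(1-u)(S+2v)/S$ and $A_4=(1-u)(S-2v)/S$. Therefore
\begin{equation}\label{key}
\begin{aligned}
h_f={}&f_0\ln(P+6v)+f_3\ln(P-2v)+f_{12}\ln(S+2v)+f_4\ln(S-2v)\\
&+(n-m)\ln S+m\ln(1-u).
\end{aligned}
\end{equation}
The function $S$ is concave in $u$. So is $P$ for $u\ge\frac14$, because
\[
\frac{d^2P}{du^2}=\frac{1+3x-9x^2-3x^3}{4x^3(1+x)^3},
\]
and the numerator equals $-\frac18$ at $x=\frac12$ and decreases from there on.

Thus each of the six terms of \eqref{key} is a nonnegative multiple of the logarithm of a positive concave function on $T$, and so has negative semidefinite Hessian. The last term has strictly negative second derivative in every direction not parallel to the $v$-axis. In the direction of the $v$-axis, each of the first four logarithms has strictly negative second derivative, and their coefficients are not all zero. The claim follows.

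\medskip
{\sc Second step: uniqueness.} Let $m>0$. The function $L_f$ is continuous on $\cA$, zero for $x=1$ and positive for $x<1$. So it attains its maximum at a point with $x<1$. By Lemma \ref{increase}, any such maximum is interior, hence critical, and every critical point in $\cA^*$ has $x>\frac12$. A strictly concave function on the convex set $T$ has at most one critical point. Hence there is exactly one critical point in $\cA^*$, and it is the only maximum. At a critical point the Hessians in $(x,y)$ and in $(u,v)$ are congruent, so both are negative definite. This proves (i).

Let $m=0$. By \eqref{mono}, $\partial_xh_f>0$ on $\cA^*$. So there is no critical point in $\cA^*$, and every maximum lies on $x=1$. There $L_f$ is a constant multiple of $(1+3y)^{f_0}(1-y)^{f_3}$, whose only maximum on $[0,1]$ is at $y=(3f_0-f_3)/(3f_0+3f_3)$. This proves (ii).

\medskip
{\sc Third step: analyticity.} We use the analytic implicit function theorem: a solution of an analytic system with invertible Jacobian extends to a solution depending analytically on the parameters.

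If $m>0$, apply it to $\nabla h_f=0$ at $p(f)$, where the Jacobian is invertible by (i). For nearby admissible parameters the resulting solution is an interior critical point, so it equals $p$ by (i).

If $m=0$ and $f\ne(1,0,0,0)$, then $f_3>0$, so $p(f)=(1,y^*)$ with $0<y^*<1$. Write $h_f=g+m\ln(1-x)$, where
\[
g=f_0\ln A_0+f_3\ln A_3+f_{12}\ln(1+x+2xy)+f_4\ln(1+x-2xy).
\]
The function $g$ is analytic in the variables and the parameters near $(1,y^*,f)$. Consider the system
\[
(1-x)\,g_x=m,\qquad g_y=0 .
\]
It is satisfied at $(1,y^*,f)$. There $g_x>0$ by \eqref{mono}, and $g_{yy}<0$, so the Jacobian determinant $-g_xg_{yy}$ is nonzero. We obtain an analytic solution, which for nearby parameters still has $0<y<x$ and $g_x>0$. For nearby admissible parameters with $m>0$, the first equation gives $x<1$, so the solution is the critical point in (i). For those with $m=0$ it gives $x=1$, and then $g_y=0$ gives the point in (ii). In both cases the solution equals $p$. This proves (iii).
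\end{proof}

\begin{remark}
Part (c) of Lemma \ref{increase} and the first step above use only that $f_i\ge0$ and $n\ge m>0$. For all such data, therefore, every maximum of $L_f$ lies in $T$, where $h_f$ is strictly concave. So the ML point is unique, although it may lie on the base or the hypotenuse of $\cA$. The condition $n\ge m$ has a plain biological meaning: \emph{the two sister species agree at half of the sites or more}. In the ((rat, mouse), human) alignment of \cite[Table 3 of the arXiv version]{CHS}, they agree at $571$ of $641$ sites. We make no claim about data with $n<m$.
\end{remark}

\section*{Appendix}

We show that the exception in Theorem \ref{main}(iii) is necessary. Nothing above depends on this.

For fixed $c\ge2$ and small $\varepsilon>0$, the parameters
\[
f=(1-(3c+12)\varepsilon,\ c\varepsilon,\ \varepsilon,\ \varepsilon)
\]
lie in the restricted admissible region. Write $p(f)=(1-\alpha,1-\beta)$, so that $0<\alpha<\beta$. Suppose that $p$ is differentiable at $(1,0,0,0)$, where its value is $(1,1)$. Then $\alpha=a\varepsilon+o(\varepsilon)$ and $\beta=b\varepsilon+o(\varepsilon)$ as $\varepsilon\to0$, where $a$ and $b$ are affine functions of $c$.

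At $p(f)$ we have $\nabla\ln A_0\to(\frac32,\frac34)$, and
\[
A_3=4\beta+O(\beta^2),\qquad \partial_xA_3=O(\beta),\qquad \partial_yA_3\to-4,\qquad 1+x-2xy=\alpha+2\beta-2\alpha\beta .
\]
So the equations $\partial_xh_f=\partial_yh_f=0$ give
\[
\frac{2\varepsilon}{\alpha}+\frac{\varepsilon}{\alpha+2\beta}\to\frac32,\qquad
\frac{c\varepsilon}{\beta}+\frac{2\varepsilon}{\alpha+2\beta}\to\frac34 .
\]
All the terms are positive, so $a,b>0$ and
\[
\frac2a+\frac1{a+2b}=\frac32,\qquad \frac cb+\frac2{a+2b}=\frac34 .
\]
The first equation forces $\frac43<a<2$ for every $c\ge2$. Being affine and bounded, $a$ is constant. By the same equation $b$ is constant. Then the second equation cannot hold for all $c\ge2$, a contradiction.

\end{document}
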